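# THE LIMITS OF ADAPTATION FOR THE INTERCEPT IN LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Welsh (1991) gave a non-randomised estimator of the slope in a linear model which attains the information bound for every error density. We show that this result cannot be extended to the intercept, however the intercept is defined. No non-randomised shift equivariant estimator attains the bound at every error distribution $F$, even after centring at arbitrary constants which depend on $n$ and $F$. For root-$n$ consistent estimators of an intercept which depends continuously on $F$, we find the best efficiency that can be guaranteed over any regular parametric family. It is $1/2$ for asymmetric Laplace errors and $1-8/(3\pi)$ for two-piece normal errors. Over log-concave errors it is zero. In contrast, a discontinuous intercept can be estimated with efficiency at least $1-\varepsilon$ at every $F$ with finite information. The attainability results assume Welsh's design conditions and a shift invariant, root-$n$ consistent initial estimator of the slope.

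*Key words and phrases:* Adaptive estimation, Baire category, intercept, L-estimator, measure of location, orthogonal parameters.

## 1. Introduction

An estimator is adaptive if ignorance of the error distribution $F$ costs it nothing asymptotically. Following Stein (1956), adaptive estimators of a centre of symmetry were found by Beran (1974), Sacks (1975) and Stone (1975). Bickel (1982) observed that symmetry is not needed for the slope of a linear model. Building on Koul and Susarla (1983) and Portnoy and Koenker (1989), Welsh (1991) gave an explicit, non-randomised L-estimator of the slope which is adaptive for every error density, whether or not the Fisher information is finite. His theorem leaves out the intercept, and with it every fitted value.

The usual explanation is that the intercept is not identifiable without symmetry. This only means that a definition has to be chosen, and Bickel and Lehmann (1975) proposed choosing among measures of location by the accuracy with which they can be estimated. For any given $F$ with finite information, some definition is efficient at $F$. The question is whether one definition can serve for all $F$. Recent work on adaptive location estimation retains symmetry (Gupta, Lee and Price (2023), Compton and Valiant (2025)). The closest earlier work is the theory of orthogonal parameters. It is classical that orthogonality to several parameters at once requires an integrability condition (Amari (1985), Cox and Reid (1987)), and Jones and Anaya-Izquierdo (2011) obtained partly orthogonal parametrisations of two-piece families. That theory concerns smooth parameters which do not change with $n$. It does not cover arbitrary estimators, and it does not determine how much efficiency must be lost.

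In this paper we settle both points. We prove that no equivariant estimator of the intercept is adaptive, without assuming that it is regular, asymptotically normal or consistent for anything. We then find the exact loss when the intercept is required to be continuous in $F$. Smooth parameters turn out to be an unreliable guide to the general problem, since a discontinuous intercept can make the loss arbitrarily small at every $F$ with finite information.

We absorb the intercept into the errors and write the model as
$$Y_j=x_j'\theta_0+e_j,\qquad 1\le j\le n,$$
where the $x_j$ are known $p$-vectors with $\sum x_j=0$, and the $e_j$ are independent with distribution $F$ and density $f$. Let $I=I(F)$ be the Fisher information for location and, when it is finite, put $\psi=-f'/f$. Our impossibility results hold for every design, even if $\theta_0$ is known. Our constructions treat $\theta_0$ as unknown and assume that

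(i) $n^{-1}\sum x_jx_j'$ has a non-singular limit;

(ii) $\max_j|x_j|=O(n^{1/4})$;

(iii) there is an estimator $\theta_n$, unchanged by adding a constant to all the $Y_j$, with $\theta_n-\theta_0=O_p(n^{-1/2})$ at each $F$ considered.

Apart from the invariance in (iii), these are the conditions of Welsh (1991).

### 1.1. The results

An *intercept estimator* is any sequence of non-randomised statistics $\tau_n$ such that
$$\tau_n(Y_1+c,\ldots,Y_n+c)=\tau_n(Y_1,\ldots,Y_n)+c,\qquad c\in\mathbf R.$$
Let $\mathrm{med}_F\,\tau_n$ be the lower median of $\tau_n$ under $F$. If $n^{1/2}(\tau_n-\mathrm{med}_F\,\tau_n)$ is tight, let $V(F)$ be the supremum of the variances of its subsequential limit laws. Otherwise put $V(F)=\infty$. Thus $V(F)=\sigma^2$ whenever $n^{1/2}(\tau_n-b_n)\to N(0,\sigma^2)$ in distribution for some constants $b_n$, and bias is never penalised. For $I(F)<\infty$ put
$$\mathrm{eff}(F)=1/\{I(F)V(F)\}.$$
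We show in Section 2 that $\mathrm{eff}(F)\le1$. The estimator is *efficient at $F$* if equality holds.

Let $\{f_s:s\in S\}$ be a family of densities, with $S\subset\mathbf R^d$ open and connected. Call it *smooth* if $(\tau,s)\mapsto f_s^{1/2}(\cdot-\tau)$ is continuously differentiable into $L^2$. Call it *regular* if, in addition, this map is one-to-one with a continuous inverse and the information matrix for $(\tau,s)$ is non-singular. By completing the square, write the quadratic form of that matrix as
$$I(s)\big\{(d\tau+A(s)\cdot ds)^2+|ds|_s^2\big\}.\tag{1.1}$$
Here $I(s)=I(F_s)$, and $I(s)A(s)$ is the covariance of the scores for $\tau$ and $s$. The Euclidean seminorm $|\cdot|_s$ is a norm for regular families. When $A$ is continuously differentiable, put $\Omega_{ik}=\partial_iA_k-\partial_kA_i$.

**Theorem 1.** (a) *Consider a smooth family with $A$ continuously differentiable. Let $S_0\subset S$ be an open ball on which some $\Omega_{ik}$ has no zero. Then no intercept estimator is efficient at $F_s$ for all $s\in S_0$. More precisely, if it is efficient for almost every $s\in S_0$, then the set of $s\in S_0$ at which it is efficient is of the first category.*

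(b) *No intercept estimator has $V(F)=0$ at every density with $I(F)=\infty$.*

Families as in (a) are given below, so both the finite and the infinite information cases of Welsh's theorem fail for the intercept. In fact one skewness parameter is enough to destroy adaptation in the symmetric model.

**Corollary 1.** *Let $f$ be even and positive with finite information. Let $b$ be odd and bounded, with a bounded continuous derivative, and not a multiple of $\psi$. Then for any $\varepsilon>0$, no intercept estimator is efficient at all the densities proportional to $\tilde f e^{sb}$, where $|s|<\varepsilon$ and $\tilde f$ is even with finite information.*

We next measure the loss. Let $\mathcal F$ be a class of distributions with finite information, closed under translation. A *centre* is a functional $T$ on $\mathcal F$ with $T(F(\cdot-c))=T(F)+c$. Say that $\tau_n$ *estimates* $T$ if $\tau_n-T(F)=O_p(n^{-1/2})$ for each fixed $F\in\mathcal F$. No uniformity is required. Define
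$$\mathcal E(\mathcal F)=\sup\ \inf_{F\in\mathcal F}\mathrm{eff}(F),$$
where the supremum is over all centres which are continuous in total variation, and all intercept estimators which estimate them.

**Theorem 2.** *Suppose that* (i)–(iii) *hold.*

(a) *If $\mathcal F$ consists of the translates of a regular family, then*
$$\mathcal E(\mathcal F)=\frac1{1+\kappa^2},\qquad \kappa=\sup\frac{|\oint A\cdot ds|}{\oint|ds|_s}\in[0,\infty],$$
*the supremum being over non-constant, piecewise continuously differentiable closed curves in $S$.*

(b) *For $R\ge1$, let $\mathcal F_R=\{F:I(F)\,\mathrm{Var}(F)\le R\}$. Then $\mathcal E(\mathcal F_R)=1/R$, and this value is attained by the least squares intercept $\bar Y$.*

*The upper bounds on $\mathcal E$ do not use* (i)–(iii).

By (b), no continuous definition of the intercept improves on least squares in the worst case over $\mathcal F_R$, although Welsh's slope estimator is fully efficient throughout that class.

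To illustrate (a), fix $r\ge1$ and consider the two-piece densities
$$f_{\sigma,\alpha}(y)=\frac1{\sigma\Gamma(1+1/r)}\begin{cases}\exp[-\{y/(\sigma\alpha)\}^r],&y\ge0,\\ \exp[-\{|y|/(\sigma(1-\alpha))\}^r],&y<0,\end{cases}\tag{1.2}$$
with $\sigma>0$ and $0<\alpha<1$.

**Corollary 2.** *Theorem 1*(a) *applies to every ball in the family* (1.2). *Under* (i) *and* (ii), *the translates of this family have*
$$\mathcal E=1-\frac1{\Gamma(2-1/r)\,\Gamma(2+1/r)}.$$
*This is $1/2$ for the asymmetric Laplace family $(r=1)$ and $1-8/(3\pi)\approx0.151$ for the two-piece normal family $(r=2)$. For the class of log-concave densities with finite information, $\mathcal E=0$.*

The last theorem shows that continuity cannot be dropped from Theorem 2, and that Theorem 1 is sharp.

**Theorem 3.** *Suppose that* (i)–(iii) *hold.*

(a) *For every $\varepsilon>0$ there are a centre $T$ and an intercept estimator $\tau_n$ such that, for every $F$ with $I(F)<\infty$,*
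$$n^{1/2}\{\tau_n-T(F)\}\xrightarrow{\mathcal D}N(0,V(F)),\qquad V(F)\le(1+\varepsilon)/I(F).$$
*When $F$ is symmetric, $T(F)$ is its centre of symmetry.*

(b) *There are intercept estimators $\tau_n^{\xi}$, indexed by $\xi\in(0,1)$, such that for every $F$ with $I(F)<\infty$, the estimator $\tau_n^\xi$ is efficient at $F$ for almost every $\xi$. For any prior distribution on these $F$, some $\tau_n^\xi$ is efficient at almost every $F$.*

In (b) the centring constants depend on $n$, $F$ and $\xi$. Drawing $\xi$ at random gives an estimator which is adaptive conditionally on $\xi$. Welsh removed the randomisation from his slope estimator by taking a conditional expectation. By Theorem 1, no such step can preserve adaptation here. Part (b) also shows that the failures in Theorem 1 can be confined to a null set of any given prior. The estimators in Theorem 3 are existence constructions. Their asymptotics are pointwise in $F$, and we do not claim that they are scale equivariant.

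Theorem 1 also has a consequence for slopes. In the two-sample problem with $n$ observations in each group, one might compute an adaptive location estimator $\tau_n$ within each group and take the difference. Suppose that the normalised error of this difference tends to $N(0,2/I)$. Then the symmetrisation inequality gives tightness about the median, and every limit law has variance $1/I$, so $\tau_n$ is efficient. Hence no such procedure is adaptive, even over the two-piece normal family. The groups must share more than a location summary, as they do through Welsh's pooled score estimate.

### 1.2. The derivation of the bound

The following argument is informal and is not used in the proofs. Let $Q=F^{-1}$ and let $\eta=-\psi\circ Q$ be Welsh's score function. The optimal L-estimator has weight function $W=-\eta'f(Q)/I$, which suggests defining the intercept as $\int WQ$. An integration by parts gives
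$$A\cdot ds=\int_0^1W_s(u)\,\{\nabla_sQ_s(u)\cdot ds\}\,du.$$
Thus $d\tau+A\cdot ds$ is the change in the optimal L-functional when its weights are held fixed. An efficient intercept must change by exactly this amount. But the weights also change with $F$, and this moves all the fitted values by a common constant. The slope is unaffected because $\sum x_j=0$.

Now move the shape $s$ around a closed curve, and translate the distribution as it moves so that $d\tau+A\cdot ds=0$. An efficient intercept stays still throughout. Yet the distribution returns translated by $-\oint A\cdot ds$, so an equivariant intercept must have moved by that amount. By the information inequality, this extra movement requires extra variance. The constant $\kappa$ is the largest displacement per unit length of curve. The same geometry describes how a body swims by cyclic changes of shape (Shapere and Wilczek (1989)).

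### 1.3. The main steps in the proofs

The difficulty is that our hypotheses are pointwise in $F$ and involve no moments. In Section 2 we replace the expectation of $\tau_n$ by a smooth M-functional of its distribution, for which an exact information inequality holds (Lemmas 2.1 and 2.2). This inequality can be integrated along any path on which the estimator is uniformly tight (Lemma 2.3). If the estimator has a continuous target, it can be integrated along every path (Lemma 2.4). The main task there is to exclude a singular part of the target, which we do by a category argument of the kind used for the Denjoy integral (Saks (1937)).

In Section 3 we apply these inequalities to closed curves of shapes. Baire's theorem supplies the uniformity needed for Theorem 1; for an early use of Baire's ideas in estimation, see Le Cam and Schwartz (1960). Two of the curves use rapidly oscillating densities. These are a familiar source of non-uniformity at fixed $n$; see the sawtooth example in Gupta, Lee and Price (2023). Here they give bounds at a fixed $F$ as $n\to\infty$.

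Section 4 contains the constructions. Lemma 4.2 is a form of the duality for Mañé's critical value (Contreras et al. (1998)). Theorem 3 uses Welsh's Cauchy-smoothed empirical distribution function, with a contaminant which does not vanish. Part (a) selects an estimator by its estimated variance, as in Jaeckel (1971), using a margin of the type in Dembo and Peres (1994). Part (b) uses randomly shifted rounding, as in Impagliazzo et al. (2022). It is a statistical counterpart of Alberti's (1991) theorem that a vector field agrees with a gradient outside a set of small measure.

## 2. Properties of an Arbitrary Intercept Estimator

In Sections 2 and 3 we fix $\theta_0$ and regard $\tau_n$ as an equivariant function of $e_1,\ldots,e_n$. The letter $K$ denotes a finite constant which does not depend on $n$.

A *path* is a family $F_t$, $a\le t\le b$, made up of finitely many closed pieces, on each of which $t\mapsto f_t^{1/2}$ is continuously differentiable in $L^2$. Its information is $J(t)=4\|df_t^{1/2}/dt\|^2$. This derivative is orthogonal to $f_t^{1/2}$, so the square root of the joint density of $e_1,\ldots,e_n$ has a derivative of norm $(nJ)^{1/2}/2$. In particular, for some $K_0>0$ and every event $B$ determined by the sample,
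$$|P_t(B)-P_{t'}(B)|\le K_0n^{1/2}|t-t'|.\tag{2.1}$$
A path is a *circuit with advance $\Delta$* if $F_b=F_a(\cdot-\Delta)$.

For $M\ge1$ let $\chi(x)=M\tanh(x/M)$, so that $\chi'=1-\chi^2/M^2$. Let $c_n(F)$ be the unique root $c$ of
$$E_F\,\chi\{n^{1/2}(\tau_n-c)\}=0.$$
By equivariance, $c_n(F(\cdot-\Delta))=c_n(F)+\Delta$. Put
$$X_n=n^{1/2}\{\tau_n-c_n(F)\},\qquad \rho_n(F)=\frac{\{E_F\chi(X_n)^2\}^{1/2}}{E_F\chi'(X_n)}.$$

**Lemma 2.1.** *On each piece of a path, $c_n(t)=c_n(F_t)$ is continuously differentiable and $|\dot c_n(t)|\le\rho_n(F_t)J(t)^{1/2}$.*

**Proof.** The function $\Phi(t,c)=E_t\chi\{n^{1/2}(\tau_n-c)\}$ is continuously differentiable, because the root density is continuously differentiable in $L^2$ and $\chi,\chi',\chi''$ are bounded. At $c=c_n(t)$ we have $\partial_c\Phi=-n^{1/2}E_t\chi'(X_n)<0$. The Cauchy–Schwarz inequality gives $|\partial_t\Phi|\le\{nJ(t)E_t\chi(X_n)^2\}^{1/2}$. Apply the implicit function theorem. ∎

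**Lemma 2.2.** (a) *If $P_F(n^{1/2}|\tau_n-c|\le N)\ge0.8$, then $n^{1/2}|c_n(F)-c|\le M+N$, and $\rho_n(F)$ is bounded by a constant depending only on $M$ and $N$.*

(b) *If $V=V(F)<M^2$, then $\limsup_n\rho_n(F)\le V^{1/2}/(1-V/M^2)$.*

**Proof.** (a) If $n^{1/2}\{c-c_n(F)\}>M+N$, then $X_n>M$ with probability at least $0.8$. This gives $E\chi(X_n)\ge M(0.8\tanh1-0.2)>0$, a contradiction. The other direction is the same. Hence $|X_n|\le M+2N$ with probability at least $0.8$, and $\rho_n\le M/\{0.8\,\chi'(M+2N)\}$.

(b) By tightness and (a), the constants $n^{1/2}\{c_n(F)-\mathrm{med}_F\,\tau_n\}$ are bounded. Every subsequence therefore has a further subsequence along which $X_n$ converges in distribution to some $X$ with $\mathrm{Var}\,X\le V$ and $E\chi(X)=0$. Since $\chi$ has Lipschitz constant one,
$$E\chi(X)^2=\mathrm{Var}\,\chi(X)\le V,\qquad E\chi'(X)\ge1-V/M^2.$$
The result follows because $\chi$ and $\chi'$ are bounded and continuous. ∎

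For integers $N\ge1$ define
$$\mathcal B_N=\Big\{F:\ \sup_cP_F(n^{1/2}|\tau_n-c|\le N)\ge0.9\ \text{ for all }n\ge N\Big\}.$$
For each $n$, the supremum is Lipschitz in $F$ for the total variation distance. So $\mathcal B_N$ is closed. It is also translation invariant, and every $F$ with $V(F)<\infty$ lies in some $\mathcal B_N$.

**Lemma 2.3.** *Suppose that a circuit with advance $\Delta$ lies in some $\mathcal B_N$, and that $V(F_t)\le v(t)$ for almost every $t$, where $v$ is continuous. Then*
$$\Delta\le\int_a^b\{v(t)J(t)\}^{1/2}dt.\tag{2.2}$$

**Proof.** Take $M^2>\max v$. By Lemma 2.1,
$$\Delta=c_n(b)-c_n(a)\le\int_a^b\rho_n(F_t)J(t)^{1/2}dt.$$
By Lemma 2.2(a), the integrand is bounded uniformly in $t$ and $n\ge N$. Fatou's lemma and Lemma 2.2(b) give $\Delta\le\int(vJ)^{1/2}(1-v/M^2)^{-1}dt$. Let $M\to\infty$. ∎

If $I(F)$ and $V(F)$ are finite, Lemma 2.3 applies to $F_t=F(\cdot-t)$, $0\le t\le1$. This proves that $\mathrm{eff}(F)\le1$.

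**Lemma 2.4.** *Suppose that $\tau_n$ estimates a continuous centre $T$ on a class containing a circuit with advance $\Delta$. Suppose also that $V(F_t)\le v(t)$ for every $t$, where $v$ is continuous. Then* (2.2) *holds.*

**Proof.** Write $T(t)=T(F_t)$. The total increment of $T$ over the circuit is $\Delta$. It is therefore enough to show, for a single piece $[a,b]$ and any $\varepsilon>0$, that
$$|T(b)-T(a)|\le\int_a^bw(t)\,dt,\qquad w=(v^{1/2}+\varepsilon)J^{1/2}.$$
Fix $M$ so large that $M^2>\max v$ and $v^{1/2}/(1-v/M^2)<v^{1/2}+\varepsilon$ throughout. Let $C_N$ be the set of $t$ such that, for all $n\ge N$,
$$P_t\big(n^{1/2}|\tau_n-T(t)|\le N\big)\ge0.9\quad\text{and}\quad|\dot c_n(t)|\le w(t).\tag{2.3}$$
These sets are closed, by (2.1) and the continuity of $T$, $\dot c_n$ and $w$. They cover $[a,b]$, by the hypothesis on $\tau_n$ and Lemmas 2.1 and 2.2(b).

Call an interval *good* if $|T(t'')-T(t')|\le\int_{t'}^{t''}w$ for all $t'<t''$ in it. Let $D$ be the closed set of points which have no good neighbourhood in $[a,b]$. By compactness and continuity, any closed interval whose interior misses $D$ is good. We must show that $D$ is empty.

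Suppose that it is not. By Baire's theorem in $D$, there are an $N$ and a relatively open interval $U$ such that
$$\emptyset\ne D\cap U\subset C_N.$$
We may shorten $U$ as much as we like. We shall prove that $U$ is good, which is a contradiction.

First, $T$ is Lipschitz on $U$. For distinct $t',t''\in D\cap U$, let $n$ be the integer part of $(2K_0|t'-t''|)^{-2}$. This is at least $N$ if $U$ is short. By (2.1), the events in (2.3) for $t'$ and $t''$ have $P_{t'}$-probabilities at least $0.9$ and $0.4$. They therefore intersect, and
$$|T(t')-T(t'')|\le2Nn^{-1/2}\le6NK_0|t'-t''|.$$
A general closed subinterval of $U$ either misses $D$ or can be cut at its first and last points in $D$, leaving two good outer parts. This proves the Lipschitz property.

It remains to show that $|\dot T|\le w$ almost everywhere in $U$. This is clear outside $D$. Let $t_0\in D\cap U$, with $a<t_0<b$, be a density point of $D$ at which $T$ is differentiable, and fix $L>0$. There are points $t_n\in D\cap U$ with $n^{1/2}(t_n-t_0)\to L$, and $[t_0,t_n]\setminus D$ has measure $o(n^{-1/2})$. Every point of $[t_0,t_n]$ is thus within $o(n^{-1/2})$ of $C_N$. By (2.1) and Lemmas 2.1 and 2.2(a), $|\dot c_n|\le K$ on this whole interval for large $n$. On its intersection with $D$ we have $|\dot c_n|\le w$. Hence
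$$|c_n(t_n)-c_n(t_0)|\le\{w(t_0)+o(1)\}(t_n-t_0).$$
By Lemma 2.2(a), $|c_n-T|\le(M+N)n^{-1/2}$ at both $t_0$ and $t_n$. Dividing by $t_n-t_0$ gives
$$|\dot T(t_0)|\le w(t_0)+2(M+N)/L.$$
Let $L\to\infty$. Since almost every point of $D\cap U$ can serve as $t_0$, the interval $U$ is good. ∎

## 3. Properties of Closed Curves of Shapes

Let $s(t)$, $0\le t\le1$, be a piecewise continuously differentiable closed curve in a smooth family. A *lift* of the curve is a circuit of the form $F_t=F_{s(t)}(\cdot-\tau(t))$, with either orientation of the curve.

**Lemma 3.1.** *Let $c>0$. If* (2.2) *holds with $v(t)=(1+c^2)/I(s(t))$ for every lift, then $|\oint A\cdot ds|\le c\oint|ds|_s$.*

**Proof.** Orient the curve so that $\oint A\cdot ds\le0$. Put $\ell=|\dot s|_s$ and choose the lift with $\dot\tau=\ell/c-A\cdot\dot s$. Its advance is $c^{-1}\int\ell+|\oint A\cdot ds|$. By (1.1), its information is $J=I\ell^2(1+c^2)/c^2$. So (2.2) reads
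$$c^{-1}\int\ell+\Big|\oint A\cdot ds\Big|\le\frac{1+c^2}{c}\int\ell,$$
which is the assertion. ∎

**Proof of Theorem 1.** (a) Suppose that the estimator is efficient on a subset of $S_0$ which has full measure and is of the second category. This subset is covered by the relatively closed sets $\{s\in S_0:F_s\in\mathcal B_N\}$, so one of them contains an open ball.

Take a rectangle inside that ball with sides parallel to the $i$th and $k$th axes. By Fubini's theorem, after a small translation of the rectangle, the estimator is efficient at almost every point of its boundary. Every lift of the boundary lies in $\mathcal B_N$. Lemmas 2.3 and 3.1 therefore apply for every $c>0$, and give $\oint A\cdot ds=0$. But by Green's theorem this integral is, up to sign, the integral of $\Omega_{ik}$ over the rectangle. That is not zero, because $\Omega_{ik}$ has constant sign.

(b) The densities form a complete metric space under total variation. Each set $\{F:I(F)\le N\}$ is closed, since $I$ is lower semicontinuous (Huber (1981, Section 4.4)). It has empty interior, since densities with jumps are dense. If $V=0$ whenever $I=\infty$, then these sets and the $\mathcal B_N$ together cover the space. Some $\mathcal B_N$ therefore contains a ball. We may take the centre of the ball to be a finite normal mixture, with density $f_*$.

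Let $f_t(y)$ be the density proportional to
$$f_*(y-t)\{1+\delta\,\mathrm{sign}\sin(2\pi y/\delta)\},\qquad0\le t\le\delta.$$
This is a circuit with advance $\delta$, and it lies in the ball if $\delta>0$ is small. Each $f_t$ has jumps, so $V(F_t)=0$. Lemma 2.3 with $v=0$ gives $\delta\le0$, a contradiction. ∎

**Proof of the upper bound in Theorem 2(a).** Suppose that an estimator of a continuous centre has efficiency at least $1/(1+c^2)$ throughout the family, where $c>0$. Lemmas 2.4 and 3.1 give $\kappa\le c$. Since also $\mathrm{eff}\le1$, it follows that $\mathcal E\le1/(1+\kappa^2)$. ∎

**Proof of Theorem 2(b).** As $\sum x_j=0$, we have $\bar Y=\bar e$. Its efficiency is $1/\{I(F)\mathrm{Var}(F)\}\ge1/R$. The mean is continuous on $\mathcal F_R$. Indeed, if $F_k\to F$ within this class, then $\liminf I(F_k)\ge I(F)>0$. So the variances are bounded and the means converge. Hence $\mathcal E\ge1/R$, which also settles the case $R=1$.

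For $R>1$, choose $a>0$ with $1+a^2/2<R$. For $\omega>2a$, let $f_t(y)$ be proportional to
$$e^{-(y-t)^2/2}\{1+(a/\omega)\sin\omega y\},\qquad0\le t\le2\pi/\omega.$$
This is a circuit with advance $2\pi/\omega$. It is an exponential family in $t$, so $J(t)=\mathrm{Var}(F_t)$. Its location score is
$$y-t-\frac{a\cos\omega y}{1+(a/\omega)\sin\omega y}.$$
As $\omega\to\infty$, the Riemann–Lebesgue lemma shows that, uniformly in $t$,
$$J(t)\to1,\qquad I(F_t)\to1+a^2/2.$$
The circuit therefore lies in $\mathcal F_R$ for large $\omega$. Suppose that an estimator of a continuous centre has efficiency at least $\lambda>0$ on $\mathcal F_R$. Lemma 2.4 with $v=1/(\lambda I)$ gives $\lambda\le\max_tJ(t)/I(F_t)$. Let $\omega\to\infty$ and then let $1+a^2/2\uparrow R$. ∎

**Proof of Corollary 1.** Let $a$ be smooth, even and compactly supported, with $Ea=0$ under $f$. The densities $f_s\propto f\exp(s_1a+s_2b)$ form a smooth family, and they belong to the stated class when $|s_2|<\varepsilon$. Integration by parts gives
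$$I(s)=E_s(\psi-s_1a'-s_2b')^2,\qquad A(s)=(E_sa',E_sb')/I(s).$$
At $s=0$ we have $Ea'=0$ and
$$\partial_1I=E\{\psi(a\psi-2a')\},\qquad E(ab')=E\{b(a\psi-a')\}.$$
Put $\zeta=f^{1/2}$ and $\beta=b-\psi\,Eb'/I$. Then
$$I\,\Omega_{12}(0)=E(ab')-E(a'b)-\frac{Eb'}{I}\,\partial_1I=E\{\beta(a\psi-2a')\}=-2\int\beta\zeta\,(a\zeta)'.$$
By Theorem 1(a), it suffices to find an $a$ for which this is not zero.

If there is none, then for some constant $c$,
$$\int\beta\zeta\,(a\zeta)'=c\int a\zeta^2$$
for every even test function $a$. For odd $a$ both sides vanish by parity, so the identity holds for all test functions. Now $\zeta$ is positive and continuous, with $\zeta'\in L^2$. For a test function $\varphi$, we may therefore let $a$ run through mollifications of $\varphi/\zeta$, and obtain $\int\beta\zeta\varphi'=c\int\zeta\varphi$. Thus $(\beta\zeta)'=-c\zeta$, so $\beta\zeta$ is monotone. It is also square integrable, so it vanishes. This makes $b$ a multiple of $\psi$, contrary to assumption. ∎

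**Proof of Corollary 2.** The family is smooth by dominated convergence. Along any sequence of its translates which converges to one of them, $\tau$ and $\log\sigma$ stay bounded. The parametrisation extends continuously and injectively to $0\le\alpha\le1$, so its inverse is continuous. Least squares satisfies (iii).

Let $Z>0$ have density proportional to $\exp(-z^r)$, and put
$$m_k=E\{Z^k(rZ^{r-1})^2\}=r^2\,\Gamma\{2+(k-1)/r\}/\Gamma(1/r),\qquad k=0,1,2.$$
With probability $\alpha$, the scores for $(\tau,\sigma,\alpha)$ are distributed as
$$\big(rZ^{r-1}/(\sigma\alpha),\ (rZ^r-1)/\sigma,\ rZ^r/\alpha\big).$$
With probability $1-\alpha$, the same holds with $\alpha$ replaced by $-(1-\alpha)$. Writing $q=\alpha(1-\alpha)$, the non-zero entries of the information matrix are
$$I=\frac{m_0}{\sigma^2q},\qquad I_{\tau\alpha}=\frac{m_1}{\sigma q},\qquad I_{\alpha\alpha}=\frac{m_2}q,\qquad I_{\sigma\sigma}=\frac r{\sigma^2}.$$
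Since $m_0m_2>m_1^2$, the family is regular, and
$$A\cdot ds=\frac{m_1}{m_0}\,\sigma\,d\alpha,\qquad|ds|_s^2=\frac{rq}{m_0}\,d\sigma^2+\frac{m_0m_2-m_1^2}{m_0^2}\,\sigma^2d\alpha^2.$$
Thus $\Omega_{12}=m_1/m_0\ne0$, and $\kappa^2\le m_1^2/(m_0m_2-m_1^2)$. This bound is approached as $\delta\downarrow0$ by the boundary of the rectangle $\delta\le\sigma\le1$, $\delta\le\alpha\le1-\delta$, because only the side $\sigma=1$ contributes to either integral in the limit. Theorem 2(a), whose proof is completed in Section 4, gives $\mathcal E=1-m_1^2/(m_0m_2)$, which is the stated value.

Finally, all these densities are log-concave, and the value tends to zero as $r\to\infty$. ∎

## 4. Properties of the Attaining Estimators

We now assume (i)–(iii) and $I(F)<\infty$. Let $\bar\theta_n$ be $\theta_n$ rounded to the lattice $n^{-1/2}\mathbf Z^p$, and put $r_j=Y_j-x_j'\bar\theta_n$. An equivariant function of these residuals is an intercept estimator. The following application of Le Cam's discretisation device allows us to work with the errors instead.

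**Lemma 4.1.** *Suppose that*
$$\tau_n(e_1,\ldots,e_n)=b_n+n^{-1}\sum\varphi(e_j)+o_p(n^{-1/2}),\tag{4.1}$$
*where the $b_n$ are constants, $E\varphi=0$ and $E\varphi^2<\infty$. Then $\tau_n(r_1,\ldots,r_n)=\tau_n(e_1,\ldots,e_n)+o_p(n^{-1/2})$.*

**Proof.** The number of lattice points within $Kn^{-1/2}$ of $\theta_0$ is bounded. It therefore suffices to treat $r_j=e_j-d_j$, where the $d_j$ are non-random with $\sum d_j=0$, $\sum d_j^2=O(1)$ and $\max|d_j|\to0$. Under these conditions and $I<\infty$, the law of $(r_j)$ is contiguous to that of $(e_j)$ (Hájek and Šidák (1967, Section VI.2)).

Choose smooth functions $\varphi_n$ with mean zero which tend to $\varphi$ in $L^2(F)$, so slowly that $\sup|\varphi_n'|+\sup|\varphi_n''|=o(n^{1/2})$. Then (4.1) holds with $\varphi_n$ in place of $\varphi$. By contiguity, it also holds with $r_j$ in place of $e_j$. Finally,
$$n^{-1/2}\sum\{\varphi_n(r_j)-\varphi_n(e_j)\}=-n^{-1/2}\sum d_j\varphi_n'(e_j)+o(1),$$
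and the first term on the right has mean zero and variance $o(1)$. ∎

For a regular family, let $|\cdot|_s^*$ denote the norm dual to $|\cdot|_s$.

**Lemma 4.2.** *If $\kappa<\infty$ and $\varepsilon>0$, there is a smooth function $\mu$ on $S$ such that $|\nabla\mu-A|_s^*\le\kappa+2\varepsilon$ everywhere.*

**Proof.** Fix $s_0$, and let $\mu_0(s)$ be the infimum of $\int(A\cdot ds+\kappa|ds|_s)$ over curves from $s_0$ to $s$. This integral is non-negative on closed curves, so $\mu_0$ is finite. The increment of $\mu_0$ along any segment is at most the integral along that segment. Hence $\mu_0$ is locally Lipschitz, and $|\nabla\mu_0-A|_s^*\le\kappa$ almost everywhere.

Let $\pi_1,\pi_2,\ldots$ be a locally finite smooth partition of unity with compact supports. Since $A$ and the norms are continuous in $s$, a sufficiently fine mollification $\mu_i$ of $\mu_0$ satisfies
$$|\nabla\mu_i-A|_s^*\le\kappa+\varepsilon,\qquad|\mu_i-\mu_0|\,|\nabla\pi_i|_s^*\le2^{-i}\varepsilon$$
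on the support of $\pi_i$. Put $\mu=\sum\pi_i\mu_i$, and use the identity $\nabla\mu=\sum\pi_i\nabla\mu_i+\sum(\mu_i-\mu_0)\nabla\pi_i$. ∎

**Completion of the proof of Theorem 2(a).** We may assume that $\kappa<\infty$. We use the following result (Bickel et al. (1993, Section 2.5, Theorems 1 and 2)). Suppose that an identifiable model on a Euclidean sample space has an open parameter set, a root density which is continuously differentiable in $L^2$, and non-singular information. Then it admits an estimator which, at every parameter value, is asymptotically linear with the efficient influence function.

Apply such an estimator $(\tilde\tau,\tilde s)$ to $e_2-e_1,\ldots,e_n-e_1$, and put
$$\tau_n=e_1+\tilde\tau+\mu(\tilde s).$$
This statistic is equivariant. Given $e_1$, the differences are a sample with parameter $(\tau-e_1,s)$. The influence function at that parameter, evaluated at $e_j-e_1$, equals the one at $(\tau,s)$ evaluated at $e_j$. By the delta method and dominated convergence, (4.1) holds with $b_n=\tau+\mu(s)$, which is a continuous centre. Since
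$$d\tau+\nabla\mu\cdot ds=(d\tau+A\cdot ds)+(\nabla\mu-A)\cdot ds,$$
it follows from (1.1) that the asymptotic variance is $\{1+(|\nabla\mu-A|_s^*)^2\}/I(s)$. Apply Lemmas 4.1 and 4.2, and let $\varepsilon\downarrow0$. ∎

We turn to Theorem 3. Let $G$ be the standard Cauchy distribution function, and put
$$H(z)=EG(z-e_1),\qquad h=H',\qquad m=H^{-1}(1/2).$$
Let $H_n(z)=n^{-1}\sum G(z-e_j)$, and define $h_n$ and $m_n$ from $H_n$ in the same way. Enumerate the rationals as $t_1,t_2,\ldots$. For a sequence $w=(w_1,w_2,\ldots)$ with finitely many non-zero terms, define a centre and its equivariant estimator by
$$T_w(F)=m+\sum w_iH(m+t_i),\qquad\widehat T_w=m_n+\sum w_iH_n(m_n+t_i).$$
Also put
$$\phi_0(y)=\frac{1/2-G(m-y)}{h(m)},\qquad\phi_i(y)=G(m+t_i-y)-H(m+t_i)+h(m+t_i)\phi_0(y),$$
and
$$\phi_w=\phi_0+\sum w_i\phi_i,\qquad\nu(w)=E\phi_w^2,\qquad C_{il}=E\phi_i\phi_l.$$
Define $\hat\phi_i$, $\hat\nu$ and $\widehat C_{il}$ by substituting the empirical distribution for $F$. Both $\hat\nu$ and $\widehat C_{il}$ are unchanged when the sample is translated.

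**Lemma 4.3.** *We have $\sup_{i,l\ge0}|\widehat C_{il}-C_{il}|=O_p(n^{-1/2})$ and, uniformly in $w$,*
$$\widehat T_w=T_w(F)+n^{-1}\sum\phi_w(e_j)+(1+|w|_1)\,O_p(n^{-1}).$$

**Proof.** The empirical distribution function is uniformly within $O_p(n^{-1/2})$ of $F$. By integration by parts, sample means converge at this rate uniformly over any class of functions of uniformly bounded variation. In particular, $\sup|H_n-H|$ and $\sup|h_n-h|$ are $O_p(n^{-1/2})$. So is $m_n-m$, because $h$ is positive and continuous. Since $h'$ is bounded, uniformly in $t$,
$$H_n(m_n+t)=H_n(m+t)+h(m+t)(m_n-m)+O_p(n^{-1}).$$
Taking first $t=0$ and then $t=t_i$ gives the expansion of $\widehat T_w$.

The same bounds give $\sup_{i,y}|\hat\phi_i(y)-\phi_i(y)|=O_p(n^{-1/2})$. The $\phi_i$ are uniformly bounded and have uniformly bounded variation, and hence so do their products. This gives the first assertion. ∎

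**Lemma 4.4.** *For every $w$, $\nu(w)=1/I+E(\phi_w-\psi/I)^2$. Moreover, $\inf_w\nu(w)=1/I$.*

**Proof.** Integration by parts gives $E\phi_0\psi=E\phi_0'=1$, and $E\phi_i\psi=E\phi_i'=0$ for $i\ge1$. This proves the identity.

Suppose that $\beta\in L^2(F)$ has mean zero and is orthogonal to every $\phi_i$, $i\ge0$. Then $\int G(z-y)\beta(y)\,dF(y)$ vanishes for a dense set of $z$, and hence for all $z$. Differentiate and take Fourier transforms. The Cauchy characteristic function has no zeros, so $\beta=0$.

It follows that $\psi/I$ is a limit in $L^2(F)$ of linear combinations of the $\phi_i$. Taking inner products with $\psi$ shows that the coefficient of $\phi_0$ tends to one. Dividing by this coefficient completes the proof. ∎

**Proof of Theorem 3.** By Lemma 4.1, it is enough to construct equivariant functions of the errors which satisfy (4.1) with the required variance. Let $k_n=1+[\log n]$.

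(a) List the finitely supported rational sequences as $w^1,w^2,\ldots$, with repetitions if necessary, so that $|w^k|_1\le k$. By Lemma 4.4 there is a least $k=k(F)$ such that $\nu(w^k)\le(1+\varepsilon)/I$. It is translation invariant, so $T(F)=T_{w^{k(F)}}(F)$ is a centre. Let $\hat k$ be the least $k\le k_n$ such that
$$\hat\nu(w^k)\le(1+\varepsilon)\min_{l\le k_n}\hat\nu(w^l)+n^{-1/4}.\tag{4.2}$$

By Lemma 4.3, $\max_{l\le k_n}|\hat\nu(w^l)-\nu(w^l)|=o_p(n^{-1/4})$. Since every $\nu(w^l)\ge1/I$, the index $k(F)$ satisfies (4.2) with probability tending to one. If $k<k(F)$, then $\nu(w^k)>(1+\varepsilon)\nu(w^l)$ for some fixed $l$, so $k$ violates (4.2) with probability tending to one. Thus $P\{\hat k=k(F)\}\to1$. By Lemma 4.3, $\tau_n=\widehat T_{w^{\hat k}}$ satisfies (4.1) with $b_n=T(F)$ and $E\varphi^2\le(1+\varepsilon)/I$.

To obtain the symmetry property, replace $\tau_n(e)$ by $\{\tau_n(e)-\tau_n(-e)\}/2$, and modify $T$ in the same way. The new centre equals the centre of symmetry whenever there is one. The variance bound is preserved, by the triangle inequality in $L^2(F)$.

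(b) Let $w^{(k)}$ minimise $\nu(w)+|w|_2^2/k$ over $w\in\mathbf R^k$, and let $\hat w^{(k)}$ be the corresponding minimiser for $\hat\nu$. Comparison with $w=0$ gives $|w^{(k)}|_1=O(k)$. Comparison with an arbitrary fixed $w$ gives $\nu(w^{(k)})\to1/I$. So $\phi_{w^{(k)}}\to\psi/I$ in $L^2(F)$, by Lemma 4.4.

The two minimisers solve linear systems whose matrices are $(C_{il})_{1\le i,l\le k}$ and $(\widehat C_{il})_{1\le i,l\le k}$, each with $1/k$ added to the diagonal. Both inverses have norm at most $k$. By Lemma 4.3, with $k=k_n$,
$$|\hat w^{(k)}-w^{(k)}|_2=O_p(k^4n^{-1/2}).\tag{4.3}$$
For $w\in\mathbf R^k$, let $\langle w\rangle$ have coordinates $k^{-2}[k^2w_i+\xi]$, where $[\cdot]$ denotes the integer part. Define
$$\tau_n^\xi=\widehat T_{\langle\hat w^{(k_n)}\rangle}.$$

Fix $F$. Consider the set of $\xi$ for which some $k^2w_i^{(k)}+\xi$, $i\le k$, is within $k^{-3}$ of an integer. It has measure at most $2k^{-2}$. By the Borel–Cantelli lemma, almost every $\xi$ lies in only finitely many of these sets. For such a $\xi$, (4.3) shows that
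$$P\{\langle\hat w^{(k_n)}\rangle=\langle w^{(k_n)}\rangle\}\to1.$$
Rounding changes $w$ by at most $1/k$ in $|\cdot|_1$, and the $\phi_i$ are uniformly bounded. Hence $\phi_{\langle w^{(k)}\rangle}\to\psi/I$ in $L^2(F)$. Lemma 4.3 now gives (4.1) with $\varphi=\psi/I$ and $b_n=T_{\langle w^{(k_n)}\rangle}(F)$. So $\tau_n^\xi$ is efficient at $F$.

Each $w^{(k)}$ is continuous in $F$, so the pairs $(\xi,F)$ excluded by the Borel–Cantelli argument form a Borel set. The statement about priors follows from Fubini's theorem. ∎
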